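\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\N}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\bullet}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Approximation Schemes for Dynamic Request Routing in Euclidean and Minor-Free Content Delivery Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Alam--Marbach model of a content delivery network. Poisson requests are routed to exponential servers, and a request earns revenue if its network delay plus its expected time at the server meets a deadline. The optimal policy solves a dynamic program of size exponential in the number of servers. For every fixed $\epsilon>0$ and any number of servers of any speeds, we compute in polynomial time a policy with $1-\epsilon$ times the optimal throughput in two settings. If users are uniformly distributed on a convex polytope of fixed dimension that contains the servers, the policy meets the deadline exactly. If demand is arbitrary, and delays are distances in a fixed dimension or in a graph that excludes a fixed minor, it meets the deadline within a factor $1+\epsilon$. The degree of the polynomial does not depend on $\epsilon$, but its coefficient grows very fast. On general graphs the optimal throughput is NP-hard to approximate within some constant factor, even with a relaxed deadline.
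\end{abstract}

\section{Introduction}
A content delivery network (CDN) keeps copies of web content on surrogate servers throughout the Internet and sends each request to one of them. Its service level agreement (SLA) pays for requests that are answered within a deadline. A busy server nearby can be slower than an idle one far away, and a server given to one user may be the only one that the next user can reach. Good routing therefore depends on the geography and on all the queues at once.

Alam and Marbach~\cite{AM} explained why a CDN should care about small gains. In their duopoly, the slightly faster CDN earns more than four times as much as its rival. They then modeled each server as covering a disk that shrinks as its queue grows, and described the best routing policy by a dynamic program. Because that program has exponentially many states, they turned to a static policy and proved it optimal in the limit where all arrival and service rates tend to infinity. Away from this limit, every static policy can lose almost half of the optimal throughput.

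In this paper, we ask whether the optimal dynamic policy itself can be approximated efficiently. We show that it can, with no scaling limit and no bound on the number of servers. When users are uniformly distributed on a convex polygon that contains the servers, a policy with $1-\epsilon$ times the optimal throughput can be computed in time $f(\epsilon)$ times a polynomial in the input size. The same holds in every fixed dimension.

Real demand is not uniform, and real delays are path lengths in a network. Our main theorem allows arbitrary demand, either in a fixed dimension or on a weighted graph that excludes a fixed minor, such as a planar graph. In these cases the policy may exceed the deadline by a factor $1+\epsilon$, while the optimum it is compared with may not. We also show that, unless $\mathrm{P}=\mathrm{NP}$, no such scheme can estimate the optimal throughput on all graphs. This settles which minor-closed classes of topologies admit one.

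The proof rests on the following observation. A request that has many interchangeable servers needs little coordination, because one of them is almost always ready for it. Only requests with few such servers need dynamic programming. The dual prices of a linear program tell us which servers are interchangeable, and the triangle inequality then shows that requests of the second kind link the servers only loosely. We solve small dynamic programs for those requests and use the others to fill the gaps that remain.

Section~\ref{sec:general} reviews earlier work, describes the model and proves the result for arbitrary demand (Theorem~\ref{thm:main}). Section~\ref{sec:uniform} obtains the exact deadline for uniform demand (Theorem~\ref{thm:uniform}). Section~\ref{sec:hard} proves the hardness result (Theorem~\ref{thm:hard}), and Section~\ref{sec:conclusion} lists open questions.

\section{Routing Policies for Arbitrary Demand}
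\label{sec:general}

\subsection{Background}
The guarantee in~\cite{AM} is asymptotic, and we know of no approximation scheme for the model at a fixed scale. When no request can afford to wait, the model becomes a dispatching problem for the loss version of Larson's hypercube model~\cite{Larson}, whose optimization goes back at least to Jarvis~\cite{Jarvis}.

The closest result concerns a different system. AmaniHamedani, Aouad and Saberi~\cite{AAS} give approximation schemes for matching queues with a common abandonment rate, when there are constantly many queues or the network is Euclidean of fixed dimension. They cut space into cells and round each cell to constantly many types. Such rounding is not available here. A ball in a planar graph can hold any number of servers that are far from each other, and in the plane our disks can have radii of all scales. On general matching networks, a ratio slightly above $1-1/e$ is known~\cite{AAPS}, and the optimal value is hard to approximate~\cite{YV}. Akchen, Bozkurt and Lin~\cite{ABL} give a quasi-polynomial scheme for a finite-horizon problem with many congested services.

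We borrow several ideas. Comparison with independent Markov chains appears in~\cite{AS,AAPS}, and our vouchers resemble the virtual buffer of~\cite{AAS}. Cohen and Wajc~\cite{CW} showed that well-spread fractional matchings can be rounded online with little loss. Cutting a problem along separators is due to Lipton and Tarjan~\cite{LT}, and rounding inside the ellipsoid method follows Carr et al.~\cite{CFLP}. What we add is the decomposition of a flow into a sparse and a spread part, the proof that the sparse part has small separators, and a policy that serves both parts together.

\subsection{The Model}

\subsubsection{Model of the Servers}
We follow~\cite{AM}. There are $m$ first-come-first-served servers. Server $i$ is located at $s_i$ and has exponential service times of rate $\mu_i$. Network delay is a metric $\rho$, and the deadline is $\psi$. A request that finds $n$ requests at server $i$ expects to spend time $(n+1)/\mu_i$ there. It may therefore be accepted only if it comes from the closed ball $A_i(n)$ with center $s_i$ and radius
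$$r_i(n)=\psi-\frac{n+1}{\mu_i}.$$
A ball of negative radius is empty. Each request is either sent to a server or lost at the moment it arrives.

The \emph{throughput} of a policy is its long-run rate of accepted requests. Revenue is an increasing affine function of throughput~\cite{AM}. Let $J^*$ be the largest throughput of any policy that does not see the future. Policies may use memory and randomization. The state space is finite and the empty state is always reachable, so a stationary policy attains $J^*$~\cite{Puterman}.

To see why static routing is not enough, put $m$ servers of rate 1 at one point, let $\psi=3/2$, and let the demand within distance $1/2$ be $m$. A static split into rates $a_i$ has throughput $\sum_i a_i/(1+a_i)\le m/2$. Using any idle server gives $m-O(\sqrt m)$, by Erlang's formula.

\subsubsection{Model of the Network}
In this section, requests come from a finite list of \emph{sites}. Site $j$ generates an independent Poisson stream of arbitrary rate $\lambda_j>0$. All data are rational. We consider three cases, with $d$ and $h$ fixed.
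\begin{itemize}
\item[(a)] Servers and sites are points of $\mathbb{R}^d$, and $\rho$ is Euclidean distance.
\item[(b)] They are vertices of a connected graph $G$ with positive edge lengths and no $K_h$ minor, and $\rho$ is shortest-path distance.
\item[(c)] They are vertices of such a weighted graph $G$ of treewidth at most $h$, and $\psi\mu_i\le h$ for all $i$.
\end{itemize}

\subsubsection{Conventions}
We choose the unit of time so that $\psi=1$. A server with $\mu_i<1$ can accept nothing, so we assume $\mu_i\ge1$. Write $r_i=r_i(0)$. Fix $0<\epsilon\le1/2$, and put
$$L=\lceil 20/\epsilon^2\rceil,\qquad \delta=1/L.$$
Let $A_i^+$ be the ball around $s_i$ of radius $(1+\epsilon)r_i$ in case (a), $r_i+\epsilon$ in case (b), and $r_i$ in case (c).

A policy can keep a \emph{counter} for a server. The counter rises with every accepted request, and the policy may also raise it for a \emph{fictitious} request. It falls with each service completion while the server is busy, and at the rings of a private clock of rate $\mu_i$ while the server is idle. So a positive counter falls at rate $\mu_i$, and it is never below the true queue length. A request that is acceptable according to the counter is therefore truly acceptable.

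A \emph{flow} is an array $x_{ij}\ge0$. Its marginals are $x_{i\bu}=\sum_jx_{ij}$ and $x_{\bu j}=\sum_ix_{ij}$, and its total is $|x|$. It is \emph{admissible} if $x_{i\bu}\le\mu_i$, $x_{\bu j}\le\lambda_j$, and $x_{ij}=0$ for $j\notin A_i(0)$. The long-run acceptance rates of a stationary policy form an admissible flow.

\subsection{Analysis}

\subsubsection{Removing Spare Capacity}
Our errors will be small fractions of the total service rate. The first lemma makes this rate comparable to the optimum.

\begin{lemma}
\label{lem:spare}
In polynomial time we can find a set $S$ of servers and a set $T$ of sites, with total demand $\lambda(T)$, such that a static policy serves $T$ from $S$ with throughput at least $\lambda(T)/(1+\epsilon)$. Moreover, if the network without $S$ and $T$ has optimum $J_0^*$ and total service rate $M$, then
$$J^*\le\lambda(T)+J_0^*,\qquad M\le 2J_0^*/\epsilon.$$
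\end{lemma}
\begin{proof}
Join a source to each site $j$ with capacity $\lambda_j$. Join $j$ to $i$ with infinite capacity if $j\in A_i(0)$, and join $i$ to a sink with capacity $\epsilon\mu_i$. Take a maximum flow. Let $S$ and $T$ be the servers and sites that can reach the sink in the residual graph. Then the sites of $T$ send all their demand to $S$, each server outside $S$ receives $\epsilon\mu_i$ from sites outside $T$, and $T$ contains all sites of $A_i(0)$ for $i\in S$.

Split the requests at random according to this flow, and let each server accept only when it is idle. It then accepts at least a fraction $1/(1+\epsilon)$ of its input. This proves the first claim and gives $J_0^*\ge\epsilon M/(1+\epsilon)$.

Finally, sites outside $T$ can use only servers outside $S$. The remaining network can imitate an optimal policy by simulating $S$ and treating the requests of $T$ as fictitious. Hence $J_0^*\ge J^*-\lambda(T)$.
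\end{proof}

Until Theorem~\ref{thm:main} we work in the remaining network. It has at most $M$ servers, and $|x|\le M$ for every admissible $x$.

\subsubsection{Flows that a Small Group Can Carry}
A set $B$ of servers \emph{sustains} $x$ if $B$ alone, with all the demand at its disposal, has a stationary randomized policy with acceptance rates $x_{ij}$ for all $i\in B$ and all $j$. The next lemma is the usual linear program for a Markov decision process.

\begin{lemma}
\label{lem:local}
The flow of any stationary policy is sustained by every $B$. For sets $B$ of bounded size and bounded service rates, the condition that $B$ sustains $x$ is a linear system of polynomial size in $x$ and auxiliary variables. A solution of the system gives the policy.
\end{lemma}
\begin{proof}
The states of $B$ are the vectors $\N=(n_i)_{i\in B}$ of integers $0\le n_i\le\mu_i$. Take a probability vector $p(\N)$ and variables $z_{ij}(\N)\ge0$ that vanish unless $j\in A_i(n_i)$. Require
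$$\sum_{i\in B}z_{ij}(\N)\le\lambda_jp(\N),\qquad \sum_\N z_{ij}(\N)=x_{ij},$$
and the balance equations
\begin{multline*}
\sum_{i,j}z_{ij}(\N)+p(\N)\sum_{i:n_i>0}\mu_i\\
=\sum_{i,j}z_{ij}(\N-e_i)+\sum_i\mu_ip(\N+e_i),
\end{multline*}
where terms outside the state space are zero. Given a solution, send site $j$ to server $i$ at rate $a_{ij}(\N)=z_{ij}(\N)/p(\N)$, or at rate zero if $p(\N)=0$. The unique stationary distribution of this policy is $p$, so $B$ sustains $x$.

Conversely, take a stationary policy on any set of servers containing $B$. Let $p$ be the stationary distribution of the queues in $B$, and let $z_{ij}(\N)$ be the rate of acceptances made while they are in state $\N$. These numbers solve the system.
\end{proof}

\subsubsection{Sparse and Spread Flows}
Call a flow $u$ \emph{$C$-sparse} if the servers can be colored with $L+2$ colors so that the following holds. Whenever $u_{ij}>0$, we have $j\in A_i(0)$, and the servers $i'$ that have the color of $i$ and satisfy $j\in A_{i'}^+$ have total service rate at most $C$. In particular, there are at most $C$ such servers, and $\mu_i\le C$. The site may still be in range of many servers of other colors.

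The following lemma shows that whatever part of a flow cannot be spread thinly is sparse. It uses no geometry.

\begin{lemma}
\label{lem:split}
Given an admissible flow $x$ and $C>0$, we can find in polynomial time a $C$-sparse flow $u\le x$ and a flow $y$ with
\begin{equation}
\label{eq:box}
y_{ij}\le \one\{j\in A_i^+\}\,\mu_ix_{\bu j}/C,
\end{equation}
such that the marginals of $u+y$ are at most those of $x$, and $|u|+(1+\delta)|y|\ge|x|$.
\end{lemma}
\begin{proof}
Maximize $|u|+(1+\delta)|y|$ subject to $0\le u\le x$, $y\ge0$, (\ref{eq:box}) and the bounds on the marginals. The pair $(x,0)$ is feasible, so the optimum is at least $|x|$. Let $\alpha_i,\beta_j\ge0$ be optimal dual prices for the marginals. By complementary slackness, $u_{ij}>0$ implies $\alpha_i+\beta_j\le1$, and $\alpha_i+\beta_j<1+\delta$ implies equality in (\ref{eq:box}).

Give server $i$ the color $\min(\lfloor L\alpha_i\rfloor,L+1)$. Suppose $u_{ij}>0$. Then $\alpha_i\le1$, so every $i'$ of the same color has $\alpha_{i'}<\alpha_i+\delta$. If also $j\in A_{i'}^+$, it follows that $y_{i'j}=\mu_{i'}x_{\bu j}/C$. These terms sum to at most $x_{\bu j}$, which is positive. So the rates $\mu_{i'}$ sum to at most $C$.
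\end{proof}

\subsubsection{Cutting a Sparse Flow}
We need two published results. The \emph{ply} of a family of sets is the largest number of its members with a common element. The first result follows from~\cite[Lemmas 6 and 18, Theorem 20, Corollary 29 and Section 3.3]{HQ}. The graphs listed have polynomial expansion, so they can be split recursively along sublinear separators.

\begin{fact}
\label{fact:sep}
Let $H$ be a subgraph of one of the following:
\begin{itemize}
\item the intersection graph of a family of balls in $\mathbb{R}^d$ of ply at most $\omega$;
\item the intersection graph of a family of ply at most $\omega$ of subgraphs of a $K_h$-minor-free graph, each of radius at most $t$ edges;
\item a graph of treewidth at most $\omega$.
\end{itemize}
For each $\gamma>0$ we can delete at most a fraction $\gamma$ of the vertices of $H$ so that every component has at most $k$ vertices. Here $k$ depends only on $\gamma,\omega,d,h,t$, and the running time is a polynomial of fixed degree.
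\end{fact}

The second is the shortcut partition of Chang et al.~\cite[Theorem 1.2]{Chang}.

\begin{fact}
\label{fact:short}
There is $\tau=\tau(h)$ such that, for each $\Delta>0$, a weighted $K_h$-minor-free graph can be partitioned into connected clusters of diameter at most $\Delta$ with the following property. After the clusters are contracted, the clusters of any two vertices $v,v'$ are joined by a path of at most $\tau\lceil\rho(v,v')/\Delta\rceil$ edges, all of whose clusters meet a shortest path from $v$ to $v'$.
\end{fact}

Call server $i$ \emph{active} in $u$ if $u_{i\bu}>0$. The \emph{conflict graph} of $u$ joins two active servers if they receive flow from a common site. The next lemma is the only place in this section where the shape of the network matters.

\begin{lemma}
\label{lem:cut}
In each of the cases (a)--(c) there is a nondecreasing function $k(C)\ge1$, depending only on $\epsilon$ and on $d$ or $h$, with the following property. From the conflict graph of a $C$-sparse flow we can delete at most a fraction $\delta/C$ of the vertices, in polynomial time, so that all components have at most $k(C)$ vertices.
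\end{lemma}
\begin{proof}
We give each active server a set, so that conflicting servers have intersecting sets, and we bound the ply within one color. The total ply is at most $L+2$ times larger, and Fact~\ref{fact:sep} then applies.

\emph{Case (a).} Use the balls $A_i(0)$. Consider the active servers of one color whose balls contain a point $z$. Write $s_i=z+r_io_i$ with $\|o_i\|\le1$. Cut the unit ball into $O(1/\epsilon)^d$ parts of diameter at most $\epsilon$. Among the servers whose $o_i$ lie in one part, let $i$ have the smallest radius, and choose $j$ with $u_{ij}>0$. For any $i'$ in that part,
$$s_i-s_{i'}=r_i(o_i-o_{i'})-(r_{i'}-r_i)o_{i'},$$
and hence
$$\rho(j,s_{i'})\le r_i+\epsilon r_i+(r_{i'}-r_i)\le(1+\epsilon)r_{i'}.$$
By sparsity the part holds at most $C$ servers. So the ply within a color is at most $C\cdot O(1/\epsilon)^d$. Balls of radius zero can be enlarged slightly without increasing the ply.

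\emph{Case (b).} Apply Fact~\ref{fact:short} with $\Delta=\epsilon$. The contracted graph has no $K_h$ minor. Let $R_i$ be the union of the paths that the fact provides from $s_i$ to the sites with $u_{ij}>0$. Its radius is at most $\tau\lceil1/\epsilon\rceil$.

Consider the servers $i$ of one color for which $R_i$ contains a given cluster. For each of them, that cluster has a vertex $z_i$ on a shortest path from $s_i$ to a site $j_i$ with $u_{ij_i}>0$. Choose $i$ to minimize $\rho(z_i,j_i)$. Every other such server $i'$ satisfies
\begin{align*}
\rho(s_{i'},j_i)&\le\rho(s_{i'},z_{i'})+\epsilon+\rho(z_i,j_i)\\
&\le\rho(s_{i'},j_{i'})+\epsilon\le r_{i'}+\epsilon.
\end{align*}
By sparsity there are at most $C$ of these servers.

\emph{Case (c).} Let $R_i$ be a union of shortest paths in $G$ from $s_i$ to the sites with $u_{ij}>0$. The last argument, with single vertices as clusters and without the term $\epsilon$, bounds the ply within a color by $C$. In a tree decomposition of $G$, replace each bag by the servers whose $R_i$ meet it. This is a tree decomposition of the conflict graph with bags of size at most $(h+1)(L+2)C$.
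\end{proof}

The spread flow has to be thin in comparison with these components, while the components grow with $C$. We resolve this by trying many values of $C$. Let $C_1=\lceil L/\epsilon\rceil$, raised to $h$ in case (c) if necessary, and let
$$C_{t+1}=2L^8C_t\,k(C_t).$$

\begin{lemma}
\label{lem:decomp}
Given an admissible flow $x$, we can find in polynomial time a number $C\in\{C_1,\dots,C_L\}$, flows $u\le x$ and $y$, and a partition of the servers with $\mu_i\le C$ into \emph{blocks} of at most $k(C)$ servers. With $b=Ck(C)$, they satisfy:
\begin{enumerate}
\item for each $j$, the servers with $u_{ij}>0$ lie in one block, and $u_{\bu j}\le(1-\delta)\lambda_j$;
\item $y_{ij}\le\one\{j\in A_i^+\}\,\mu_ix_{\bu j}/(L^8b)$;
\item the marginals of $u+y$ are at most those of $x$, and $|u|+|y|\ge|x|-4\delta M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $u^{L+1}=x$. For $t=L,L-1,\dots,1$, apply Lemma~\ref{lem:split} to $u^{t+1}$ and $C_t$, and call the result $(u^t,y^t)$. Since $\sum_t|y^t|\le M$, some $t$ has $|y^t|\le\delta M$. Take $C=C_t$, $u=u^t$ and $y=\sum_{s>t}y^s$. Property 2 holds because $\sum_{s>t}1/C_s\le2/C_{t+1}$. Adding the conclusions of Lemma~\ref{lem:split} over the stages $s\ge t$ gives the bounds on the marginals and
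$$|u|+(1+\delta)(|y|+|y^t|)\ge|x|.$$
So $|u|+|y|\ge|x|-2\delta M$.

Now apply Lemma~\ref{lem:cut}, and set $u$ to zero on the deleted servers. There are at most $\delta M/C$ of them, each of rate at most $C$, so this costs at most $\delta M$. Multiplying $u$ by $1-\delta$ costs at most another $\delta M$. The blocks are the remaining components, together with a singleton for every other server with $\mu_i\le C$.
\end{proof}

\subsection{Dynamic Redirection Policy}
Fix the output of Lemma~\ref{lem:decomp}, and suppose that every block sustains $x$. Call a server \emph{slow} if $\mu_i\le C$ and \emph{fast} otherwise. The total service rate of a block is at most $b$.

Each block runs the policy of Lemma~\ref{lem:local} as though it were alone. An arrival that belongs to $u$ is a real request. Any other arrival is only simulated and leaves a \emph{voucher}. When a server runs out of work, it trades a voucher for a request of the spread flow $y$.

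\subsubsection{The Reference Process}
A slow server has a counter $c_i$ and $v_i$ vouchers. Let $\N=(c_i+v_i)_{i\in B}$ be the nominal state of its block $B$. Take the rates $a_{ij}(\N)$ from Lemma~\ref{lem:local}, and put $a'_{ij}=a_{ij}u_{ij}/x_{ij}$, or zero if $x_{ij}=0$. Server $i$ has four transitions.
\begin{itemize}
\item \emph{Direct arrival} from $j$, at rate $a'_{ij}(\N)$: raise $c_i$.
\item \emph{New voucher}, at rate $\sum_j(a_{ij}(\N)-a'_{ij}(\N))$: raise $v_i$.
\item \emph{Service}, at rate $\mu_i$: lower $c_i$ if it is positive, and otherwise lower $v_i$ if it is positive.
\item \emph{Intake}, at rate $I_i=L\mu_i\one\{c_i=0<v_i\}$: lower $v_i$ and raise $c_i$.
\end{itemize}
A fast server has only a counter. It falls at rate $\mu_i$ when positive, and it rises by an intake at rate $I_i=y_{i\bu}\one\{c_i<L\}$.

The blocks and the fast servers are independent finite Markov chains, each of which can always reach its empty state. Expectations below refer to their joint stationary distribution. An intake does not change $\N$, so $\N$ is exactly the chain of Lemma~\ref{lem:local}. In particular, $E[a'_{ij}]=u_{ij}$.

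We next measure how ready each server is for an intake. For a slow server let $\gamma_i=x_{i\bu}-u_{i\bu}\ge y_{i\bu}$. Define
$$\zeta_i=\begin{cases}I_i/(\gamma_i+\delta\mu_i)&\text{if $i$ is slow,}\\ \one\{c_i<L\}&\text{if $i$ is fast.}\end{cases}$$
Vouchers are created at mean rate $\gamma_i$. They are removed only when $c_i=0<v_i$, at rate $(L+1)\mu_i$. So a slow server has $E[I_i]=\gamma_i/(1+\delta)$. The counter of a fast server is an $M/M/1/L$ queue with load at most 1, so it is full with probability at most $\delta$. Using $y_{i\bu}\le\mu_i$, we get in both cases
\begin{equation}
\label{eq:zeta}
\begin{gathered}
0\le\zeta_i\le L^2,\qquad y_{i\bu}\zeta_i\le I_i,\qquad E[\zeta_i]\le1,\\
y_{i\bu}E[\zeta_i]\ge y_{i\bu}-2\delta\mu_i.
\end{gathered}
\end{equation}

Similarly, we measure how much demand each site has left. Let $D_j=\sum_ia'_{ij}(\N)$. By property 1 of Lemma~\ref{lem:decomp}, at most one block contributes to this sum, and we say that $j$ \emph{belongs} to that block. Hence $0\le D_j\le\lambda_j$. Define
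$$\xi_j=\frac{\lambda_j-D_j}{\lambda_j-u_{\bu j}}.$$
The denominator is at least $\delta\lambda_j$, and $E|D_j-u_{\bu j}|\le2u_{\bu j}$. Therefore
\begin{equation}
\label{eq:xi}
0\le\xi_j\le L,\quad E[\xi_j]=1,\quad \lambda_jE|\xi_j-1|\le2Lu_{\bu j}.
\end{equation}
A site that belongs to no block has $\xi_j=1$.

\subsubsection{Proposed Policy}
In each state of the reference process, compute
$$X_i=\sum_jy_{ij}\xi_j,\qquad Z_j=\sum_iy_{ij}\zeta_i,$$
$$w_{ij}=y_{ij}\,\xi_j\,\zeta_i\,\min\Big(1,\frac{y_{i\bu}}{X_i}\Big)\min\Big(1,\frac{y_{\bu j}}{Z_j}\Big).$$
A minimum with a zero denominator is read as 1. Then
$$\sum_jw_{ij}\le\zeta_iy_{i\bu}\le I_i,\qquad \sum_iw_{ij}\le\xi_jy_{\bu j}\le\lambda_j-D_j.$$
When a request arrives from $j$, the policy sends it to $i$ as a direct arrival with probability $a'_{ij}/\lambda_j$, or as an intake with probability $w_{ij}/\lambda_j$. Otherwise the request is lost. Private clocks create the vouchers, and they create fictitious intakes at server $i$ at rate $I_i-\sum_jw_{ij}$.

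The last two inequalities show that these probabilities and rates are legitimate. Every event changes one block or one fast server, and the total rate of each transition is as listed above. So the counters and vouchers follow the reference process exactly. The blocks remain independent even though they draw on common demand. The next lemma shows that few intakes are fictitious.

\begin{lemma}
\label{lem:policy}
The proposed policy has throughput at least $|x|-9\delta M$.
\end{lemma}
\begin{proof}
The throughput is $|u|+E[\sum_{i,j}w_{ij}]$. For $\alpha,\beta\in[0,1]$ we have $\alpha\beta\ge\alpha-(1-\beta)$. Applying this to the two minima gives
\begin{align}
\sum_{i,j}w_{ij}&\ge\sum_i\zeta_i\min(X_i,y_{i\bu})-\sum_j\xi_j(Z_j-y_{\bu j})^+\nonumber\\
&\ge\sum_i\zeta_iy_{i\bu}-L^2\sum_i|X_i-y_{i\bu}|\nonumber\\
&\qquad-L\sum_j(Z_j-y_{\bu j})^+.\label{eq:loss}
\end{align}
By (\ref{eq:zeta}), the first sum has mean at least $|y|-2\delta M$. Write $\eta=1/(L^8b)$.

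For the second sum, fix $i$. Let $Y_B$ be the sum of $y_{ij}(\xi_j-1)$ over the sites that belong to $B$, and let $y_{iB}$ be the sum of $y_{ij}$ over the same sites. The $Y_B$ are independent, have mean zero, and add up to $X_i-y_{i\bu}$. By (\ref{eq:xi}) and $y_{ij}\le\eta\mu_i\lambda_j$,
$$|Y_B|\le Ly_{iB},\qquad E|Y_B|\le2L\eta\mu_i\sum_{i'\in B}u_{i'\bu}\le2L\eta\mu_ib.$$
Hence $\sum_BE[Y_B^2]\le2L^2\eta b\mu_i^2$, and $E|X_i-y_{i\bu}|\le\sqrt2\,\delta^3\mu_i$. The second term of (\ref{eq:loss}) thus costs at most $2\delta M$.

For the third sum, fix $j$. Obtain $Z'_j\ge Z_j$ by replacing $\zeta_i$ with 1 for all fast servers. Then $E[Z'_j]\le y_{\bu j}$, so
$$(Z_j-y_{\bu j})^+\le|Z'_j-E[Z'_j]|.$$
Up to a constant, $Z'_j$ is a sum of independent terms $\sum_{i\in B}y_{ij}\zeta_i$. Each lies in $[0,L^2\eta bx_{\bu j}]$, and their means sum to at most $x_{\bu j}$. So the variance of $Z'_j$ is at most $L^2\eta bx_{\bu j}^2=(\delta^3x_{\bu j})^2$. The third term of (\ref{eq:loss}) thus costs at most $\delta^2M$.

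The throughput is therefore at least $|u|+|y|-5\delta M$. Property 3 of Lemma~\ref{lem:decomp} completes the proof.
\end{proof}

\subsubsection{The Approximation Scheme}
It remains to find a large flow that is sustained by its own blocks. The following theorem is our main result.

\begin{theorem}
\label{thm:main}
In each of the cases (a)--(c) there is a deterministic algorithm that, given $\epsilon>0$, outputs a policy and a number $\hat J$ with
$$\text{throughput of the policy}\ \ge\ \hat J\ \ge\ (1-\epsilon)J^*.$$
The policy sends a request to a server $i$ holding $n$ requests only if its network delay is at most
$$\text{(a) }(1+\epsilon)r_i(n),\quad\text{(b) }r_i(n)+\epsilon\psi,\quad\text{(c) }r_i(n).$$
In particular, it meets the deadline $(1+\epsilon)\psi$ in cases (a) and (b), and the deadline $\psi$ in case (c). The algorithm, and each step of the policy, take time $f(\epsilon)$ times a fixed polynomial in the input size, where $f$ also depends on $d$ or $h$.
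\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:spare} and serve $T$ statically. For $g\in\{0,\delta M,2\delta M,\dots,M\}$, let $Q_g$ be the set of admissible flows of the remaining network that have $|x|\ge g$ and are sustained by every set of at most $k(C_L)$ servers with rates at most $C_L$. By Lemma~\ref{lem:local}, $Q_g$ is a polytope defined by inequalities of polynomial bit length, and it is nonempty if $g\le J_0^*$.

Run the ellipsoid method on $Q_g$~\cite[Chapter 6]{GLS}. At a query point $x$, first check that $x$ is admissible and that $|x|\ge g$. Then compute the blocks of Lemma~\ref{lem:decomp} and test whether each sustains $x$. If a check fails, we obtain a hyperplane separating $x$ from $Q_g$, using linear programming duality in the case of a block. If all checks pass, stop and declare success. A run without success ends by showing that $Q_g$ is empty. So the largest successful $g$ is at least $J_0^*-\delta M$.

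Use the proposed policy for this flow, and put
$$\hat J=\frac{\lambda(T)}{1+\epsilon}+g-9\delta M.$$
By Lemma~\ref{lem:policy}, the total throughput is at least $\hat J$. By Lemma~\ref{lem:spare}, $10\delta M\le\epsilon J_0^*$, and hence $\hat J\ge(1-\epsilon)J^*$.

We now check the delays. Let $n\le c_i$ be the true queue length. A direct arrival comes from $A_i(c_i+v_i)\subseteq A_i(n)$. An intake comes from $A_i^+$. At a slow server it finds $n=0$. At a fast server, $\mu_i>L/\epsilon$, so it finds $n\le L-1\le\epsilon(\mu_i-1)=\epsilon\mu_ir_i$. In both situations $r_i(n)\ge(1-\epsilon)r_i$. The delay is therefore at most $(1+4\epsilon)r_i(n)$ in case (a) and at most $r_i(n)+2\epsilon$ in case (b). In case (c) all servers are slow and $A_i^+=A_i(0)$. Running the algorithm with $\epsilon/4$ proves the theorem.
\end{proof}

\subsection{Discussions}
Apart from flow conservation and capacity, the upper bound in this proof uses only the fact that each small group of servers can carry its own share. On these networks, and up to the stated losses, no other obstacle to high throughput exists. The groups are of constant size, but the constant comes from iterating $C\mapsto2L^8Ck(C)$ about $20/\epsilon^2$ times. The theorem is thus a statement about complexity, and we do not propose the algorithm for direct use.

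\section{Exact Deadlines for Uniformly Distributed Users}
\label{sec:uniform}
We now return to the demand of~\cite{AM}. Requests arrive in a Poisson stream at uniformly random points of a region $\mathcal{A}\subset\mathbb{R}^d$. We assume that $\mathcal{A}$ is a rational convex polytope of positive volume that contains the servers. The finitely many balls $A_i(n)$ cut $\mathcal{A}$ into finitely many regions, so the routing problem is still a finite Markov decision process.

Our plan is to shrink all balls slightly and spend the difference on the slack in Theorem~\ref{thm:main}. The first lemma, a standard Voronoi argument, bounds the volume that is lost.

\begin{lemma}
\label{lem:volume}
Take finitely many balls with centers in $\mathcal{A}$, and multiply their radii by $\theta\in(0,1]$. The part of $\mathcal{A}$ that they cover keeps at least a fraction $\theta^d$ of its volume.
\end{lemma}
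\begin{proof}
Let the centers be $s_i$ and the radii $t_i$. Assign each covered point $z\in\mathcal{A}$ to the smallest index that minimizes $\|z-s_i\|-t_i$, and let $V_i$ be the set assigned to $i$. Moving $z$ straight towards $s_i$ decreases the $i$-th expression at least as fast as any other, and keeps $z$ in $\mathcal{A}$. Hence $s_i+\theta(V_i-s_i)\subseteq V_i$. These contracted sets are disjoint, lie in the smaller balls, and have volumes $\theta^d\vol(V_i)$.
\end{proof}

Let $J^*(\theta)$ be the optimal throughput when all radii $r_i(n)$ are multiplied by $\theta$. The next lemma transfers the bound from volumes to policies.

\begin{lemma}
\label{lem:cont}
$J^*(\theta)\ge\theta^dJ^*$.
\end{lemma}
\begin{proof}
Let $a_i(\N)$ be the rate at which an optimal stationary policy feeds server $i$ in state $\N$. For each set $S$ of servers, $\sum_{i\in S}a_i(\N)$ is at most the demand in $\bigcup_{i\in S}A_i(n_i)$. By Lemma~\ref{lem:volume}, $\sum_{i\in S}\theta^da_i(\N)$ is at most the demand in the union of the shrunken balls. By the max-flow min-cut theorem, some randomized routing within the shrunken balls feeds every server $i$ at rate $\theta^da_i(\N)$.

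Use this routing when the counters are $\N$, and add fictitious requests at rates $(1-\theta^d)a_i(\N)$. The counters then behave like the queues under the optimal policy, and the real requests have total rate $\theta^dJ^*$.
\end{proof}

We can now approximate the dynamic program of~\cite{AM} without relaxing the SLA.

\begin{theorem}
\label{thm:uniform}
Fix $d$, and let demand be uniform on a rational convex polytope in $\mathbb{R}^d$ that contains the servers. For any number of servers, any rates and any deadline $\psi$, a policy that meets the deadline $\psi$ and has throughput at least $(1-\epsilon)J^*$ can be computed in time $f(\epsilon)$ times a polynomial in the input size. The degree of the polynomial depends only on $d$.
\end{theorem}
\begin{proof}
Let $\theta=1/(1+\epsilon)$, and let $t_0$ be $\theta^3$ times the smallest positive radius $r_i(n)$. For each server $i$ and each integer power of two $\ell\in[t_0,2]$, take the hyperplanes of a grid of mesh $\epsilon\ell/(2d)$ that covers the cube of side $2\ell$ centered at $s_i$. There are polynomially many hyperplanes, so they cut $\mathcal{A}$ into polynomially many cells. In each cell of positive volume choose a rational site that is not a server location, and give it the demand of the cell.

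Let $z$ and $z'$ lie in one cell, with $\rho(z,s_i)\le t$ for some $t\in[t_0,1]$. Taking $\ell\in(t,2t]$ shows that the cell has diameter at most $\epsilon t$. So
\begin{equation}
\label{eq:cell}
\rho(z',s_i)\le t/\theta.
\end{equation}

Consider these sites with the radii $\theta^2r_i(n)$. After rescaling space, this is an instance of case (a). Its optimum is at least $J^*(\theta^3)$. Indeed, it can draw a uniform point from the cell of each request and follow an optimal policy for the radii $\theta^3r_i(n)$, which (\ref{eq:cell}) allows.

Apply Theorem~\ref{thm:main} to this instance, and route each real request as if it came from the site of its cell. The site of an accepted request is within $\theta r_i(n)$ of the server, so $r_i(n)>0$. By (\ref{eq:cell}), the request itself is within $r_i(n)$. By Lemma~\ref{lem:cont}, the throughput is at least $(1-\epsilon)\theta^{3d}J^*$. Replacing $\epsilon$ by $\epsilon/(3d+1)$ finishes the proof.
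\end{proof}

\section{Hardness of Routing in General Networks}
\label{sec:hard}
Here we show that some restriction on the network is needed. We encode a cut by the choice between two servers. Teng and Yang~\cite{TY} use the same encoding for finite-horizon stochastic matching, and Yan and Varma~\cite{YV} prove hardness for stationary matching with abandonment by a different reduction. The following theorem gives the corresponding result for the present model.

\begin{theorem}
\label{thm:hard}
There is $\epsilon_0>0$ such that estimating $J^*$ within a factor $1\pm\epsilon_0$ is NP-hard, even when $\psi=3/2$ and all $\mu_i=1$. This holds on graph instances whose optimum is the same for every deadline in $[\psi,5\psi/3)$. It also holds for arbitrary demand in $\mathbb{R}^4$ with the exact deadline.
\end{theorem}
\begin{proof}
For some constant $\gamma\in(0,1)$, it is NP-hard to estimate the maximum cut size $\kappa$ of a cubic graph $(V,F)$ within $\gamma|F|$~\cite{AK}. Fix constants $a,b\in(0,1)$ and an integer $R$, to be chosen later. The constants hidden in $O(\cdot)$ do not depend on them.

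\emph{The instance.} Each vertex gets $R$ \emph{pairs} of servers, so there are $P=R|V|$ pairs. The two servers of a pair have signs $+$ and $-$, and they share a \emph{private} site of rate $a$. Two pairs at adjacent vertices have two \emph{link} sites of rate $b/R$, one shared by their $+$ servers and one by their $-$ servers. The link demand is $6b$ at each pair and $3bP$ in total.

Join each site to its two servers by edges of length $1/2$. For every deadline in $[3/2,5/2)$, a request can use exactly those of its two servers that are idle.

For $\mathbb{R}^4$, put server $t$ at $(t,t^2,t^3,t^4)$. The inequality $(t-i)^2(t-i')^2\le1/2$ defines a half-space that contains exactly servers $i$ and $i'$, with an inverse polynomial margin. Replace these half-spaces by balls with rational centers and a common, polynomially large radius. Put the sites at the centers, and rescale the radius to $1/2$. This gives the same routing problem.

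\emph{The throughput.} Consider an isolated pair that accepts every private request it can. Its number $n$ of busy servers has distribution $p_n=a^n/(n!D)$, where $D=1+a+a^2/2$. Put
$$\sigma_0=\frac{1+a}{D},\quad\sigma_1=\frac{1+a/2}{D},\quad\sigma_2=0,$$
so that $1>\sigma_0>\sigma_1>1/2$. Define $\phi$ by $\phi(n+1)-\phi(n)=\sigma_n-1$ for $n=0,1$. Direct substitution gives
$$a\sigma_n+n\,(\phi(n-1)-\phi(n))=a\sigma_0,\qquad n=0,1,2.$$
Under any stationary policy, the sum of $\phi$ over all pairs has mean drift zero. Adding this drift to the throughput $J$ gives
\begin{equation}
\label{eq:value}
J=Pa\sigma_0-W_{\rm ref}+W_{\rm link}.
\end{equation}
Here $W_{\rm ref}$ is the rate of refused private requests and $W_{\rm link}$ is the rate of accepted link requests. In both, a request has weight $\sigma_n$, where $n$ is the count at the pair concerned.

\emph{Near independence.} An optimal policy has $J\ge Pa\sigma_0$, so $W_{\rm ref}\le3bP$. Hence it refuses private requests at pairs with $n<2$ at total rate $O(bP)$. Couple each pair with an isolated copy that has the same private arrivals and the same two service clocks, where clock $\ell$ causes a departure if $n\ge\ell$. The copies are independent. The counts of a pair and its copy begin to differ only at such a refusal or at a link acceptance. They agree again once clock 1 rings twice with no arrival at the pair in between, which takes mean time $O(1)$. So the expected number of pairs whose count differs from that of their copy is $O(bP)$.

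\emph{Upper bound.} Take two linked pairs with counts $n$ and $n'$. Let $\Gamma(n,n')$ be $2\sigma_0$, $\sigma_1$ or $0$ according as $\min(n,n')$ is 0, 1 or 2. Call the pairs \emph{opposed} if $n=n'=1$ and their idle servers have opposite signs. Their two link sites contribute to $W_{\rm link}$ at rate at most
\begin{equation}
\label{eq:link}
\frac bR\big(\Gamma(n,n')+\sigma_1\one\{\text{opposed}\}\big).
\end{equation}
Let $\bar\Gamma$ be the mean of $\Gamma$ for two independent isolated pairs. The first terms in (\ref{eq:link}) have total mean $bR|F|\bar\Gamma+O(b^2P)$.

Let $U_v$ be the number of pairs at $v$ with $n=1$. The coupling gives
$$\sum_vE|U_v-Rp_1|=O\big(P(b+R^{-1/2})\big).$$
The number of opposed couples on an edge $vv'$ is $U_vU_{v'}q_{vv'}$. Here $q_{vv'}$ is the probability that the edge is cut when each vertex independently takes the idle sign of a random one of its $U_v$ pairs, or any sign if $U_v=0$. Thus $\sum_{vv'}q_{vv'}\le\kappa$ in every state. So the second terms in (\ref{eq:link}) have total mean at most
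$$bR\sigma_1p_1^2\kappa+O\big(bP(b+R^{-1/2})\big).$$

\emph{Lower bound.} Give the vertices signs according to a maximum cut. Accept every request that can be accepted. Send a private request at an empty pair to the server with the sign of its vertex, and send a link request to an empty pair when possible. Then $W_{\rm ref}=0$ and (\ref{eq:link}) is attained.

Let the isolated copies use the same rule. The coupling then matches the signs as well as the counts, except at $O(bP)$ pairs on average. In an isolated pair, the state in which only the server of the other sign is busy is entered only from $n=2$. Its probability is $p_2/(1+a)\le ap_1/2$. So two isolated pairs across a cut edge are opposed with probability at least $(1-a)p_1^2$. The second terms in (\ref{eq:link}) now have total mean at least $(1-a)bR\sigma_1p_1^2\kappa-O(b^2P)$.

Combining both bounds with (\ref{eq:value}), the number
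$$\frac{J^*-Pa\sigma_0-bR|F|\bar\Gamma}{bR\sigma_1p_1^2}$$
is within $\big(a+O((b+R^{-1/2})/a^2)\big)|F|$ of $\kappa$. Choose $a=\gamma/4$, and then $b$ and $R$, so that this error is at most $\gamma|F|/2$. Since $J^*\le2P=O(R|F|)$, a small enough constant relative error in $J^*$ determines $\kappa$ within $\gamma|F|$.
\end{proof}

A minor-closed class of graphs either excludes some $K_h$ or contains all graphs. In the first case Theorem~\ref{thm:main} applies. In the second, an algorithm with the same guarantees would give $(1-\epsilon)J^*\le\hat J\le J^*$ on the instances above, which is impossible unless $\mathrm{P}=\mathrm{NP}$. For the same reason, the slack in case (a) cannot be removed when $d\ge4$.

\section{Conclusions}
\label{sec:conclusion}
The exponential state space found in~\cite{AM} does not prevent near-optimal routing. For uniform demand on a convex polytope of fixed dimension containing the servers, the optimal throughput can be approached in polynomial time under the exact SLA. With a slightly longer deadline, the same holds for arbitrary demand in a fixed dimension and on graphs that exclude a fixed minor. On general graphs even estimating the optimum is hard.

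Several questions remain. The most practical one is to reduce the dependence on $\epsilon$. We also do not know whether the exact deadline can be kept for arbitrary demand in the plane or on planar graphs. Our guarantee is relative to the throughput, and an SLA with very heavy penalties calls for one relative to the rate of lost requests. Finally, the model judges a request by its expected latency and assumes exponential service, and it would be useful to remove both assumptions.

\end{document}
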